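# Optimal order of Lie-Trotter splitting methods for Langevin dynamics with a given number of force evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the highest order with which a Lie-Trotter splitting can approximate the phase space invariant measure of Langevin dynamics using $s$ force evaluations per step. The potentials are smooth and dissipative, with bounded derivatives of order two and higher. The Hamiltonian integrator may be any consistent deterministic rule of polynomial growth that is smooth in the stepsize, the state and the computed forces. In every dimension, the optimal order is $2s$, for explicit and implicit integrators alike. It is $2s+1$ for explicit integrators that reuse the force at the end of a step, as the Verlet method does. Both orders are attained by explicit schemes of deterministic order one, for which we prove ergodicity and bias estimates in weighted total variation. In particular, order three is reached with one new force evaluation per step.

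**Key words.** Langevin dynamics, splitting method, invariant measure, order barrier, time transformation, Gaussian quadrature.

**AMS subject classifications.** 65C30, 60H35, 65P10, 37M25.

## 1 Introduction

When a stochastic differential equation is simulated to compute equilibrium averages, the cost of a step is usually measured in force evaluations, and the accuracy is limited by the bias of the numerical invariant measure. We study the relation between these two quantities for the Langevin equation
$$dq=p\,dt,\qquad dp=-(\nabla V(q)+\gamma p)\,dt+\sqrt{2\gamma/\beta}\,dW(t), \tag{1}$$
where $y=(q,p)\in\mathbb R^{2d}$ and $\gamma,\beta>0$ are fixed. As in [1], the potential belongs to the class $\mathcal V$ of $C^\infty$ functions whose derivatives of each order $\ge2$ are bounded and which satisfy
$$q\cdot\nabla V(q)\ge C_1|q|^2-C_2\qquad\text{for some } C_1,C_2>0. \tag{2}$$
The invariant measure $\mu$ of (1) has density $\rho_\infty\propto e^{-\beta H}$, where $H=|p|^2/2+V(q)$.

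The Lie-Trotter splitting [1, 3] is the Markov chain
$$X_{n+1}=\Phi_h\circ\Theta_{h,n}(X_n),\qquad \Theta_{h,n}(q,p)=(q,e^{-\gamma h}p+\sigma\xi_n). \tag{3}$$
Here $\sigma^2=(1-e^{-2\gamma h})/\beta$, the $\xi_n$ are independent standard Gaussian vectors, and $\Phi_h$ is a deterministic integrator for $\dot q=p$, $\dot p=-\nabla V(q)$. Given an invariant probability measure $\mu^h$ of (3), we write
$$e(\phi,h)=\mu^h(\phi)-\mu(\phi).$$
Let $\mathcal C_P^\infty$ denote the smooth functions on $\mathbb R^{2d}$ all of whose derivatives grow at most polynomially. A method has *order $r$ for the invariant measure* if, for every $V\in\mathcal V$, there are such measures $\mu^h$ with $e(\phi,h)=\mathcal O(h^r)$ for all $\phi\in\mathcal C_P^\infty$.

Bou-Rabee and Owhadi [3] obtained order $r$ from symplectic integrators of order $r$. Abdulle, Vilmart and Zygalakis [1] showed that, given ergodicity, it is enough for the modified vector field $f+hf_1+h^2f_2+\dots$ of $\Phi_h$ to satisfy
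$$\operatorname{div}f_j-\beta f_j\cdot\nabla H=0,\qquad j=1,\dots,r-1. \tag{4}$$
Errors in volume may thus compensate for errors in energy. They used this freedom to gain one order by a time transformation of a symplectic method, and noted that their argument cannot be iterated.

The aim of this paper is to find out how much this freedom can give at a fixed cost. For smooth deterministic integrators that access $V$ only through values of $\nabla V$ (Definition 2.1), we prove the following for all $d,s\ge1$.

* The highest order with $s$ stages is $2s$, and an explicit method attains it.
* For explicit methods with $s+1$ stages whose last force is reused in the next step, so that a step costs $s$ new evaluations, the highest order is $2s+1$.
* Reaching $2s+1$ in this class requires the compensation in (4). No volume preserving, energy preserving or temperature independent method achieves it.

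For comparison, the results of [1, 3] give order 2 for the Verlet method, and orders 4 and 5 for the Nyström methods with three and four evaluations. They give order $2s$ for the implicit Gauss method with $s$ stages. Classical explicit constructions of arbitrary order, such as extrapolation, use a number of stages quadratic in the order [8]. Our explicit methods have orders $3,5,7,9$ with one, two, three and four new evaluations. Outside the class (3), the scheme of [13] has third order for strongly convex potentials with two evaluations; unlike ours, it also has strong order three. Lower bounds on the pathwise error in terms of force evaluations are given in [6]. They do not constrain the bias, and we know of no earlier barrier for the bias of (3) in terms of force evaluations.

Three earlier ideas enter the proofs. The barrier perturbs the potential in a way that the integrator cannot detect, as in Tupper's nonexistence theorem [15] and in the classical optimality proof for Gaussian quadrature. The construction starts from maps defined by one-dimensional integrals, in the spirit of the volume preserving methods of Shang [14] and Quispel [12]. It is made explicit by adapting the quadrature nodes to the values already computed, a device introduced by Brent [5] for zero finding.

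Our results are asymptotic as $h\to0$, with constants depending on $d$ and $V$. The barriers concern observables of both $q$ and $p$. They do not cover purely configurational averages [10], postprocessing [16] or randomized integrators [2]. Nor do they cover methods that use values of $V$, such as Metropolized schemes [4] or the recent energy and volume preserving integrators of [11].

In Section 2 we define the class of methods and relate their bias to a one-step defect. Section 3 contains the barriers and the optimal methods. The third order method is written out in Section 4.

## 2 Preliminaries

In Section 2.1 we describe the integrators under consideration, and in Section 2.2 we bound their bias from below and from above. The constants $c,C>0$ may change from line to line and never depend on $h$.

### 2.1 Integrators with a given number of force evaluations

**Definition 2.1.** An *$m$-stage method* is given by $C^\infty$ functions $Y_1,\dots,Y_m,F$ of $(h,y,g)\in[0,1]\times\mathbb R^{2d}\times(\mathbb R^d)^m$ through
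$$x_i=q+hY_i(h,y,g),\qquad g_i=\nabla V(x_i),\qquad \Phi_h(y)=y+hF(h,y,g), \tag{5}$$
with the consistency condition $F(0,y,g_1,\dots,g_1)=(p,-g_1)$. These functions may depend on $d,\beta,\gamma$, but not on $V$. The method is *explicit* if $Y_i$ does not depend on $g_i,\dots,g_m$. It is *FSAL* (first same as last) if $Y_1=0$ and $Y_m$ is the position component of $F$.

For $y$ in a compact set and $h$ small, the equation for $g$ is a contraction on a large fixed ball. Its solution is smooth in $(h,y)$ and in any finite set of parameters on which $V$ depends smoothly. We always use this solution. Globally, we only assume that for each $V\in\mathcal V$ and small $h$, the map $\Phi_h$ is Borel on $\mathbb R^{2d}$ and satisfies, for some integer $k$,
$$|\Phi_h(y)-y|\le Ch(1+|y|)^k. \tag{6}$$

The class contains all consistent Runge-Kutta, partitioned Runge-Kutta and Nyström methods, as well as the time transformed symplectic Euler method of [1]. Since $\Theta_{h,n}$ does not change $q$, an explicit FSAL method with $s+1$ stages needs only $s$ new evaluations per step of (3).

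For a map $S$ and a density $\varphi$, let $S^*\varphi=(\varphi\circ S)\det S'$. The *defect* of a method is
$$R(h,y)=\log\det\Phi_h'(y)-\beta\big(H(\Phi_h(y))-H(y)\big), \tag{7}$$
so that $\Phi_h^*\rho_\infty=e^R\rho_\infty$. Condition (4) amounts to $R=\mathcal O(h^{r+1})$. We work directly with $R$.

### 2.2 From the defect to the invariant measure

The first statement is a converse to the order conditions of [1]. It does not require ergodicity.

**Lemma 2.2.** *Let $V\in\mathcal V$ and $r\ge1$. Suppose that $R(h,y_0)$ is not $\mathcal O(h^{r+2})$ for some $y_0$. Then there are $\phi_0,\dots,\phi_{r+1}\in\mathcal C_P^\infty$ and $c>0$ such that, for all small $h$ and every invariant probability measure $\mu^h$ of (3),*
$$\max_i|e(\phi_i,h)|\ge ch^r. \tag{8}$$

*Proof.* Let $h^jR_j(y)$ be the first term in the Taylor expansion of $R$ that is not identically zero. Then $1\le j\le r+1$. Choose $\phi\in C_c^\infty$ with $\mu(\phi R_j)\ne0$, and an open ball $B$ containing its support. For small $h$, the function $\psi_h=\mathbf 1_B\,\phi\circ\Phi_h$ is smooth in $(h,y)$ and supported in a fixed compact subset of $B$. Moreover, $\Phi_h$ maps $B$ diffeomorphically onto a set containing the support of $\phi$. Hence $\mu(\phi)=\mu(\psi_he^R)$, and
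$$\mu(\phi)-\mu(\psi_h)=h^j\mu(\phi R_j)+\mathcal O(h^{j+1}). \tag{9}$$

Let $O_h$ be the Markov operator of $\Theta_{h,n}$. This semigroup preserves $\mu$, and its generator maps $C_c^\infty$ into itself. The Taylor and Dynkin formulas give $\phi_1,\dots,\phi_{r+1}\in C_c^\infty$ such that, in the supremum norm,
$$O_h\psi_h=\phi+\sum_{i=1}^{r+1}h^i\phi_i+\mathcal O(h^{r+2}). \tag{10}$$

Put $\phi_0=(1+|y|^2)^{k(r+2)}$. If $y\notin B$ and $\phi(\Phi_h(y))\neq0$, then (6) gives $h(1+|y|)^k\ge c$. Thus $|\phi\circ\Phi_h-\psi_h|\le Ch^{r+2}\phi_0$. We may assume $\mu^h(\phi_0)\le\mu(\phi_0)+1$, since otherwise (8) holds. Invariance and the bound $O_h\phi_0\le C\phi_0$ then give
$$\mu^h(\phi)=\mu^h(O_h\psi_h)+\mathcal O(h^{r+2}).$$
Integrating (10) against $\mu^h-\mu$ and using (9), we find
$$\sum_{i=1}^{r+1}h^ie(\phi_i,h)=h^j\mu(\phi R_j)+\mathcal O(h^{j+1}).$$
Therefore $\max_i|e(\phi_i,h)|\ge ch^{j-1}\ge ch^r$. □

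The upper bound uses ergodicity estimates that are uniform in $h$. Such estimates are known for a broad class of schemes [7]; we include a short proof suited to ours. For a weight $L\ge1$, write $\|\nu\|_L=\int L\,d|\nu|$. We use Harris' theorem in the following form [9, Theorems 1.2, 1.3, 3.2].

Suppose that a Markov kernel $\mathcal P$ satisfies $\mathcal PL\le L/2+K$, and that $\mathcal P(x,\cdot)\ge\varepsilon\nu$ on $\{L\le5K\}$ for some $\varepsilon>0$ and some probability measure $\nu$. Then $\mathcal P$ has a unique invariant probability measure, which integrates $L$. Moreover,
$$\|(\nu_1-\nu_2)\mathcal P^n\|_L\le C\delta^n\|\nu_1-\nu_2\|_L$$
for all probability measures $\nu_1,\nu_2$, where $C$ and $\delta<1$ depend only on $K$ and $\varepsilon$.

**Proposition 2.3.** *Let $V\in\mathcal V$ and $\Phi_h(y)=(q+hp+h\eta_1,\ p-h\nabla V(q)+h\eta_2)$, where the $\eta_i(h,\cdot)$ are $C^1$. Suppose that, for all $y$ and all small $h$,*
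$$|\eta_1|+|\eta_2|\le C\sqrt h\,(1+|y|),\qquad\|\eta_1'\|\le C\sqrt h,\qquad\|\eta_2'\|\le C, \tag{11}$$
$$|R(h,y)|\le Ch^{r+1}(1+|y|)^k. \tag{12}$$
*Then, for small $h$, the chain (3) has a unique invariant probability measure $\mu^h$. For every initial value and every Borel function $\phi$ of polynomial growth, $n^{-1}\sum_{j=1}^n\phi(X_j)\to\mu^h(\phi)$ almost surely. Moreover, for every $l\ge0$,*
$$\sup_{|\phi|\le(1+|y|)^l}|e(\phi,h)|\le C_lh^r. \tag{13}$$

*Proof.* Let $\mathcal P$ be the kernel of (3). For a constant $T\in(0,1/4]$ to be fixed below and $h\le T^2$, put $n_0=\lceil T/h\rceil$, $\tau=n_0h\in[T,2T]$ and $N=2n_0$.

*Step 1: a Lyapunov function.* Let $U=H+\epsilon\,p\cdot q+C_0$, with $\epsilon>0$ small and $C_0$ large. By (2), $U$ is comparable to $1+|y|^2$. Its Hessian is bounded, and $\sqrt U$ is Lipschitz. Its derivative along the vector field $(p,-\nabla V-\gamma p)$ is
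$$-(\gamma-\epsilon)|p|^2-\epsilon\,q\cdot\nabla V-\epsilon\gamma\,p\cdot q\le-cU+C.$$
By (11), the noiseless step $\Gamma(q,p)=\Phi_h(q,e^{-\gamma h}p)$ therefore satisfies $U\circ\Gamma\le(1-ch)U+Ch$ for small $h$.

Let $\Sigma=\max_{n\le N}|\sigma\sum_{j<n}\xi_j|$. Since $N\sigma^2\le C$, Doob's inequality bounds every exponential moment of $\Sigma$ uniformly in $h$. Both $\Phi_h-I$ and $\Gamma-I$ have Lipschitz constant at most $Ch$. Thus
$$X_{n+1}=\Gamma(X_n)+(0,\sigma\xi_n)+\mathcal O(h\Sigma),$$
and Gronwall's lemma gives $|X_n-\Gamma^n(X_0)|\le C\Sigma$ for $n\le N$. For $L=e^{\sqrt U}$ we obtain $\mathcal P^nL\le CL^{\exp(-cnh)}$. Hence
$$\mathcal P^nL\le CL\quad(n\le N),\qquad\mathcal P^NL\le L/2+K, \tag{14}$$
where $K$ depends on $T$ but not on $h$.

*Step 2: minorization.* The vectors $\Xi_1=\sigma\sum_{j<n_0}\xi_j$ and $\Xi_2=\sigma\sum_{n_0\le j<N}\xi_j$ are independent Gaussians whose variance $n_0\sigma^2$ is comparable to $T$. They are independent of the residuals $\sigma\xi_j-\Xi_i/n_0$ in the two blocks. Fix $X_0$ and the residuals, and write $X_N=Z(\Xi_1,\Xi_2)$.

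Let $\partial$ be a derivative with respect to $(\Xi_1,\Xi_2)$ in a unit direction. Gronwall's lemma gives $|\partial X_n|\le C$, and then (11) gives
$$\partial p_{n+1}=\partial p_n+\sigma\partial\xi_n+\mathcal O(h),\qquad\partial q_{n+1}=\partial q_n+h\,\partial p_{n+1}+\mathcal O(h^{3/2}).$$
Summing, and using $h\le T^2$, we get
$$\begin{pmatrix}\tau^{-1}I&0\\0&I\end{pmatrix}Z'=\begin{pmatrix}\frac32I&\frac12I\\ I&I\end{pmatrix}+\mathcal O(T),$$
uniformly in all variables. The constant matrix is invertible. We fix $T$ so small that $Z$ is a diffeomorphism of $\mathbb R^{2d}$, with $Z$ and $Z^{-1}$ uniformly Lipschitz.

The conditional law of $X_N$ then has a density bounded below by $c\exp(-C|y|^2-C|Z(0)|^2)$. Since $|Z(0)|\le|X_N|+C(|\Xi_1|+|\Xi_2|)$, Step 1 gives $\mathbb E|Z(0)|^2\le C(1+|X_0|^2)$. By Jensen's inequality, $\mathcal P^N(x,\cdot)$ has a density bounded below by $c\exp(-C|x|^2-C|y|^2)$.

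*Step 3: conclusion.* Harris' theorem applies to $\mathcal P^N$, uniformly in $h$. By uniqueness, its invariant measure $\mu^h$ is also the unique invariant probability measure of $\mathcal P$, and it has a positive density. Birkhoff's theorem gives convergence of time averages for Lebesgue almost every initial value. This extends to every initial value because $X_N$ has a density.

By Harris' theorem and (14),
$$\|\mu^h-\mu\|_L\le\sum_{n\ge0}\|(\mu\mathcal P-\mu)\mathcal P^n\|_L\le Ch^{-1}\|\mu\mathcal P-\mu\|_L.$$
Since $\Phi_h$ is a global diffeomorphism, $(\mu\mathcal P-\mu)(\phi)=\mu\big((1-e^R)\,\phi\circ\Phi_h\big)$. Using $|1-e^R|\le|R|(1+e^R)$ and (12), we obtain
$$\|\mu\mathcal P-\mu\|_L\le Ch^{r+1}\int(1+|y|)^k\,(L\circ\Phi_h)\,(\rho_\infty+\Phi_h^*\rho_\infty)\,dy.$$
Change variables in the term containing $\Phi_h^*\rho_\infty$. The integral is then seen to be bounded, because $1+|\Phi_h(y)|$ is comparable to $1+|y|$, $L\le e^{C(1+|y|)}$, and $\rho_\infty$ has Gaussian tails. As $L$ dominates every polynomial, (13) follows. □

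## 3 Optimal accuracy of Lie-Trotter splitting methods in sampling the invariant measure

We prove the barriers in Section 3.1. In Section 3.2 we construct a map that preserves $\rho_\infty$ exactly and depends on the force along a single line segment. In Section 3.3 we approximate it by explicit methods that attain the barriers.

### 3.1 Order barriers

The defect involves the Jacobian of $\Phi_h$, and hence the Hessians of $V$ at the stages. A perturbation of $V$ must therefore be hidden from these Hessians as well as from the forces. The Hessian at the last stage of an explicit FSAL method is an exception.

**Theorem 3.1.** *Let $d,s\ge1$, and consider either*

*(a) an $s$-stage method, explicit or implicit, with $r=2s$; or*

*(b) an explicit FSAL method with $s+1$ stages, with $r=2s+1$.*

*Then the lower bound (8) holds for some $V\in\mathcal V$. This potential can be taken to be an arbitrarily small compactly supported perturbation of any given $V_0\in\mathcal V$. In particular, the order for the invariant measure is at most $r$.*

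*Proof.* Let $e_1$ be the first coordinate vector and $y_0=(0,e_1)$. Fix $\psi\in C_c^\infty(\mathbb R^d)$ equal to $1$ near $0$, and $\epsilon>0$. Let $\Pi$ be the compact set of polynomials of degree at most $r$ with coefficients in $[-\epsilon,\epsilon]$. For $\pi\in\Pi$, put
$$V_\pi(q)=V_0(q)+\psi(q)\int_0^{q\cdot e_1}\pi(t)\,dt.$$
These potentials belong to $\mathcal V$. The defect $R_\pi(h)$ at $y_0$, computed from the local solution of (5), is smooth on $[0,h_1]\times\Pi$ for some $h_1>0$.

By Lemma 2.2, it suffices to find $\pi$ for which $R_\pi(h)$ is not $\mathcal O(h^{r+2})$. Suppose there is none. Taylor's formula and compactness then give
$$\sup_{\pi\in\Pi}|R_\pi(h)|\le Ch^{r+2}. \tag{15}$$

Fix a small $h$ and apply the method to $V_0$ at $y_0$. Let $x_i$ be the stages and $Q$ the new position. Then $t_i=x_i\cdot e_1=\mathcal O(h)$ and $t_*=Q\cdot e_1=h+\mathcal O(h^2)$. Choose
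$$\pi(t)=\frac\epsilon2\prod_{i=1}^s(t-t_i)^2\quad\text{in case (a)},\qquad\pi(t)=\frac\epsilon2(t-t_*)\prod_{i=1}^s(t-t_i)^2\quad\text{in case (b)}.$$
For small $h$ we have $\pi\in\Pi$. The gradients of $V_\pi$ and $V_0$ agree at all stages. The two potentials therefore give the same solution of (5) and the same value $\Phi_h(y_0)$. Their Hessians also agree at $x_1,\dots,x_s$.

In case (a), differentiating (5) shows that $\Phi_h'(y_0)$ is the same for both potentials. In case (b), explicitness shows that $g_1,\dots,g_s$ and $Q$ have the same derivatives at $y_0$. The derivative of $g_{s+1}$ changes by $\nabla^2(V_\pi-V_0)(Q)\,Q'$. This adds linear combinations of the position rows of $\Phi_h'(y_0)$ to its momentum rows, which leaves the determinant unchanged.

In both cases, (7) gives
$$R_\pi(h)-R_0(h)=-\beta\int_0^{t_*}\pi(t)\,dt.$$
The polynomial $\pi$ has constant sign on $[0,t_*]$. By scaling and equivalence of norms, every monic polynomial of degree $r$ has norm at least $c\,t_*^{r+1}$ in $L^1(0,t_*)$. Thus $|R_\pi(h)-R_0(h)|\ge ch^{r+1}$, which contradicts (15) for small $h$. □

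The next result shows that the two terms in (4) cannot vanish separately in an optimal FSAL method.

**Proposition 3.2.** *Suppose that an FSAL method with $s+1$ stages has order $2s+1$ for the invariant measure at inverse temperature $\beta$. Then, for some $V\in\mathcal V$ and some $y_0$, neither $H(\Phi_h(y_0))-H(y_0)$ nor $\log\det\Phi_h'(y_0)$ is $\mathcal O(h^{2s+2})$. At any other inverse temperature, the same integrator has order at most $2s$.*

*Proof.* Repeat the preceding argument with $r=2s$, with the energy error in place of $R$, and with
$$\pi(t)=\frac\epsilon2\,t\,(t-t_*)\prod_{i=2}^s(t-t_i)^2.$$
The forces at all stages are unchanged, while the energy error changes by at least $ch^{2s+1}$. So for some $V$ the energy error at $y_0$ is not $\mathcal O(h^{2s+2})$.

On the other hand, Lemma 2.2 with $r=2s$ gives $R(h,y_0)=\mathcal O(h^{2s+2})$. The assertion about the determinant follows from (7). Changing $\beta$ in (7), with $\Phi_h$ fixed, adds a nonzero multiple of the energy error to $R$. Lemma 2.2 then gives the last assertion. □

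### 3.2 A kick-drift-kick map that preserves the Gibbs density

For $\nu\in[0,1]$ and $u\in C^2([0,2])$, consider the scalar equation
$$\int_0^\alpha e^{-v(t)}dt=\nu+(1-\nu)e^{-v(\alpha)},\qquad v(t)=\int_0^tu. \tag{16}$$
By the implicit function theorem, it has a unique solution $\alpha=A_\nu(u)$ near $1$ when $u$ is near $0$. The functional $A_\nu$ is of class $C^2$ on a neighbourhood of $0$ in $C^2([0,2])$, and it is $C^\infty$ along smooth finite dimensional families of smooth functions. Linearizing (16) gives
$$A_\nu(0)=1,\qquad A_\nu'(0)u=\int_0^1(\nu-t)u(t)\,dt. \tag{17}$$

**Lemma 3.3.** *Let $w(y)$ be a constant multiple of $(p,0)$ or of $(0,\nabla V(q))$. On any bounded set, for a sufficiently small multiple, define*
$$S(y)=y+A_\nu(u_y)\,w(y),\qquad u_y(t)=\beta\,w(y)\cdot\nabla H(y+tw(y)).$$
*Then*
$$S^*\big(\rho_\infty-(1-\nu)\,w\cdot\nabla\rho_\infty\big)=\rho_\infty+\nu\,w\cdot\nabla\rho_\infty. \tag{18}$$

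*Proof.* Put $\alpha(y)=A_\nu(u_y)$. The map $S$ changes only one of the variables $q,p$, and $w$ depends only on the other. Hence $\det S'=1+w\cdot\nabla\alpha$, and $w$ is constant along each line $y+tw(y)$.

On such a line, let $\varrho(t)=\rho_\infty(y+tw)$ and $x(t)=t+\alpha(y+tw)$. Equation (16) at the point $y+tw$, multiplied by $\varrho(t)$, reads
$$\int_t^{x(t)}\varrho=\nu\varrho(t)+(1-\nu)\varrho(x(t)).$$
Differentiating gives
$$\big(\varrho-(1-\nu)\varrho'\big)(x(t))\,x'(t)=\varrho(t)+\nu\varrho'(t).$$
Since $x'(0)=\det S'(y)$, this is (18) at $t=0$. □

Let $\lambda\in[0,1]$ and $\bar\lambda=1-\lambda$, and define the function $\zeta(q,p)=h\beta\,p\cdot\nabla V(q)$. We apply the lemma three times.

| Map | $w$ | $\nu$ | Identity (18) |
|---|---|---|---|
| $S_1$ | $(0,-\lambda h\nabla V)$ | $0$ | $S_1^*\big((1-\lambda\zeta)\rho_\infty\big)=\rho_\infty$ |
| $S_2$ | $(hp,0)$ | $\lambda$ | $S_2^*\big((1+\bar\lambda\zeta)\rho_\infty\big)=(1-\lambda\zeta)\rho_\infty$ |
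| $S_3$ | $(0,-\bar\lambda h\nabla V)$ | $1$ | $S_3^*\rho_\infty=(1+\bar\lambda\zeta)\rho_\infty$ |

Composing these identities yields the following.

**Corollary 3.4.** *For every $\lambda\in[0,1]$, the map $\Psi_h=S_3\circ S_2\circ S_1$ is smooth in $(h,y)$ near $\{0\}\times\mathbb R^{2d}$ and satisfies $\Psi_h^*\rho_\infty=\rho_\infty$ there.*

### 3.3 Explicit methods that attain the barriers

Each of the kicks $S_1,S_3$ uses the force at one point only. It remains to approximate the scalar $A_\lambda(u)$ in the drift $S_2$ from $s$ values of $u$, the first of which is $u(0)$. We are still free to choose $\lambda$.

Fix $s\ge1$ and $r\in\{2s,2s+1\}$. Let $0=c_1<\dots<c_{s+1}\le1$ be the nodes of the Lobatto quadrature on $[0,1]$ if $r=2s$, and of the left Radau quadrature if $r=2s+1$. Both rules have positive weights and are exact in degrees up to $r-1$. We choose
$$\lambda=c_{s+1}.$$
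The factor $\lambda-t$ in (17) then removes the last node. There are weights $b_i>0$ such that
$$A_\lambda'(0)\pi=\sum_{i=1}^sb_i\pi(c_i)\qquad\text{whenever }\deg\pi\le r-2. \tag{19}$$
This handles the linear part of $A_\lambda$. For the nonlinear part we adjust the nodes as the values of $u$ become known, following the idea of [5].

**Lemma 3.5.** *There are polynomials $\theta_1=0$, $\theta_k(z_1,\dots,z_{k-1})$ for $2\le k\le s$, and $\alpha(z_1,\dots,z_s)$, with $\theta_k(0)=c_k$ and $\alpha(0)=1$, that have the following property. Let $u\in C^\infty([0,2])$ depend on $h$, with $\|u^{(j)}\|_\infty=\mathcal O(h^{j+1})$ for each $j\ge0$. Define successively $z_k=u(\theta_k(z_1,\dots,z_{k-1}))$. Then*
$$\alpha(z_1,\dots,z_s)=A_\lambda(u)+\mathcal O(h^r).$$

*Proof.* It suffices to construct smooth functions near $z=0$. Indeed, $z=\mathcal O(h)$, so replacing these functions by their Taylor polynomials of degree $r-1$ changes each $\theta_k$, each $z_k$ and $\alpha$ by $\mathcal O(h^r)$, by induction on $k$.

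*Construction.* Let $\mathbf c=(c_1,\dots,c_s)$. For $\theta\in\mathbb R^s$ near $\mathbf c$ and a small polynomial $\pi$ of degree less than $s$, put
$$\omega_\theta(t)=\prod_{i=1}^s(t-\theta_i),\qquad M_j(\theta,\pi)=A_\lambda'(\pi)\,[t^j\omega_\theta].$$
The functions $M_j$ are smooth. For $0\le j\le r-s-2$, formula (19) gives
$$M_j(\mathbf c,0)=0,\qquad\frac{\partial M_j}{\partial\theta_i}(\mathbf c,0)=-b_i\,\omega_{\mathbf c}'(c_i)\,c_i^{\,j}. \tag{20}$$

For $1\le k<s$, the Jacobian of $(M_0,\dots,M_{s-k-1})$ with respect to $(\theta_{k+1},\dots,\theta_s)$ at $(\mathbf c,0)$ is thus a Vandermonde matrix times an invertible diagonal matrix. Near this point, the equations
$$M_0(\theta,\pi)=\dots=M_{s-k-1}(\theta,\pi)=0 \tag{21}$$
therefore determine the whole vector $\theta$ uniquely as a smooth function $\Lambda_k(\theta_1,\dots,\theta_k;\pi)$. For $k=s$ there are no equations, and we set $\Lambda_s(\theta;\pi)=\theta$.

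Start from $\theta_1=0$. Given $\theta_1,\dots,\theta_k$, let $u_k$ be the polynomial of degree less than $k$ with $u_k(\theta_i)=z_i$ for $i\le k$. Set
$$\theta^{(k)}=\Lambda_k(\theta_1,\dots,\theta_k;u_k).$$
If $k<s$, let $\theta_{k+1}$ be the $(k+1)$st component of $\theta^{(k)}$. Finally, put $\theta=\theta^{(s)}$ and $\alpha=A_\lambda(u_s)$. These are smooth functions of the required variables.

*Estimates of the moments.* All norms below are in $C^2([0,2])$. We have
$$u(t)-u_k(t)=D_k(t)\prod_{i\le k}(t-\theta_i),$$
where $D_k(t)$ is the divided difference $u[\theta_1,\dots,\theta_k,t]$. The Hermite-Genocchi formula gives $D_k^{(j)}=\mathcal O(h^{k+j+1})$. Hence $\|u-u_k\|=\mathcal O(h^{k+1})$.

The system (21) for $k+1$ is part of the system for $k$. By local uniqueness,
$$\theta^{(k)}=\Lambda_{k+1}(\theta_1,\dots,\theta_{k+1};u_k).$$
It follows that $|\theta^{(k+1)}-\theta^{(k)}|\le C\|u_{k+1}-u_k\|=\mathcal O(h^{k+1})$, and so
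$$|\theta-\theta^{(k)}|+\|u_s-u_k\|=\mathcal O(h^{k+1}).$$
We claim that
$$M_j(\theta,u_s)=\mathcal O(h^{s-j}),\qquad0\le j\le r-s-2. \tag{22}$$
For $j\le s-2$, take $k=s-1-j$ and use $M_j(\theta^{(k)},u_k)=0$. The remaining index $j=s-1$ occurs only for $r=2s+1$. In that case (22) follows from (20), because $\theta-\mathbf c$ and $u_s$ are $\mathcal O(h)$.

*The error.* Taylor expansion of $D_s$ at $t=0$ gives, in $C^2([0,2])$,
$$u-u_s=\sum_{j=0}^{r-s-2}d_j\,t^j\omega_\theta+\mathcal O(h^r),\qquad d_j=\mathcal O(h^{s+j+1}).$$
Since $A_\lambda$ is $C^2$ and $\|u-u_s\|^2=\mathcal O(h^{2s+2})$, we conclude from (22) that
$$A_\lambda(u)-A_\lambda(u_s)=\sum_{j=0}^{r-s-2}d_jM_j(\theta,u_s)+\mathcal O(h^r)=\mathcal O(h^r).\qquad\square$$

We can now define the methods. For $\nu=0,1$, let $\kappa_\nu(a,b)$ be the Taylor polynomial of degree $r-1$ at the origin of $(a,b)\mapsto A_\nu(t\mapsto-a+bt)$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. The step $\Phi_h(q,p)=(Q,\widehat P)$ is
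$$\begin{aligned}
g&=\nabla V(q),\qquad\tilde\beta=\beta\,\chi\big(h(|p|^2+|g|^2)^2\big),\\
P&=p-\lambda h\,\kappa_0\big(\lambda h\tilde\beta\,p\cdot g,\ \lambda^2h^2\tilde\beta|g|^2\big)\,g,\\
z_k&=h\tilde\beta\,P\cdot\nabla V\big(q+h\theta_k(z_1,\dots,z_{k-1})P\big),\qquad k=1,\dots,s,\\
Q&=q+h\,\alpha(z_1,\dots,z_s)\,P,\qquad G=\nabla V(Q),\\
\widehat P&=P-\bar\lambda h\,\kappa_1\big(\bar\lambda h\tilde\beta\,P\cdot G,\ \bar\lambda^2h^2\tilde\beta|G|^2\big)\,G.
\end{aligned} \tag{23}$$
The polynomials depend only on $s$ and $r$. The cutoff switches the corrections off far from the origin.

Since $\theta_1=0$, the value $z_1$ uses the force $g$. If $r=2s$, then $\bar\lambda=0$ and $G$ is not needed, so (23) is an explicit $s$-stage method. If $r=2s+1$, it is an explicit FSAL method with $s+1$ stages.

**Theorem 3.6.** *Let $d,s\ge1$, $r\in\{2s,2s+1\}$ and $V\in\mathcal V$. For all small $h$, the splitting (3) with the integrator (23) is ergodic in the sense of Proposition 2.3, and its bias satisfies (13). In particular, it has order $r$ for the invariant measure.*

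*Proof.* We verify (11), which also implies (6), and then (12).

*Proof of (11).* Omitting the arguments of the polynomials, we have
$$\eta_1=(\alpha-1)P-\lambda h\kappa_0g,\qquad\eta_2=-\lambda(\kappa_0-1)g-\bar\lambda(\kappa_1-1)G-\bar\lambda(G-g). \tag{24}$$
Let $\Omega=\{h(|p|^2+|g|^2)^2\le2\}$. On its open complement, $\kappa_0=\alpha=\kappa_1=1$, and (11) follows from the boundedness of $\nabla^2V$.

On $\Omega$, call a vector function *moderate* if it is $\mathcal O(h^{-1/4})$ with derivative $\mathcal O(1)$. Call a scalar function *small* if it is $\mathcal O(h^{1/2})$ with derivative $\mathcal O(h^{3/4})$. All these bounds are uniform on $\Omega$. The functions $p$ and $g$ are moderate, and $\nabla\tilde\beta=\mathcal O(h^{1/4})$. The product and chain rules give the following facts.

* If $v,w$ are moderate, then $h\tilde\beta\,v\cdot w$ is small and $\nabla V(q+hw)$ is moderate.
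* A polynomial without constant term in small functions is small.
* The product of a small function and a moderate function is moderate, with derivative $\mathcal O(h^{1/2})$.

Following (23) line by line, we find that $P$ and all the forces are moderate, while the $z_k$, $\kappa_0-1$, $\alpha-1$ and $\kappa_1-1$ are small. Also $|P|+|G|\le C(1+|y|)$ and $|G-g|\le Ch|P|$. Inserting these bounds in (24) proves (11).

*Proof of (12).* Fix $y$. For small $h$ we have $\tilde\beta=\beta$. For a kick, the function $u_y$ of Lemma 3.3 is $t\mapsto-a+bt$, where $a,b=\mathcal O(h)$ are the arguments of $\kappa_\nu$ in (23). The two kicks therefore agree with $S_1$ and $S_3$ up to $\mathcal O(h^{r+1})$. For the drift, the function
$$u(t)=h\beta P\cdot\nabla V(q+thP)$$
satisfies the assumptions of Lemma 3.5, so the drift agrees with $S_2$ up to $\mathcal O(h^{r+1})$. Thus $\Phi_h(y)-\Psi_h(y)=\mathcal O(h^{r+1})$.

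Both maps are smooth in $(h,y)$ near $\{0\}\times\mathbb R^{2d}$. Their Taylor coefficients in $h$ up to order $r$ coincide as functions of $y$, and hence so do those of their Jacobians. Corollary 3.4 now gives
$$\partial_h^jR(0,\cdot)=0,\qquad0\le j\le r.$$

The map (23) is composed of polynomials, $\chi$ and $\nabla V$. Each of its derivatives in $(h,y)$ therefore grows at most polynomially in $y$, uniformly for $h\in[0,1]$. By (11), $\det\Phi_h'\ge1/2$ everywhere for small $h$. So $\partial_h^{r+1}R$ also has polynomial growth, uniformly for small $h$, and Taylor's formula gives (12). Proposition 2.3 completes the proof. □

Theorems 3.1 and 3.6 together give the main result.

**Corollary 3.7.** *For all $d,s\ge1$ and $\beta,\gamma>0$, the highest order for the invariant measure is exactly $2s$ among $s$-stage methods, and exactly $2s+1$ among explicit FSAL methods with $s+1$ stages. Thus, for explicit methods in the sense of Definition 2.1, with FSAL reuse allowed, $\lfloor r/2\rfloor$ new force evaluations per step are necessary and sufficient for order $r\ge2$.*

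**Relation with the results of [1].** By (17), the position update in (23) satisfies
$$Q=q+hp+h^2\big((\lambda-\tfrac12)\beta(p\cdot g)p-\lambda g\big)+\mathcal O(h^3).$$
The exact flow has $-g/2$ as the coefficient of $h^2$. Since the largest node $\lambda$ exceeds $1/2$, all the methods (23) have deterministic order exactly one.

For $s=1$ and $r=2$, both $\kappa_0$ and $\alpha$ equal $1+\frac h2\beta\,p\cdot\nabla V(q)+\mathcal O(h^2)$. Up to $\mathcal O(h^3)$, we recover the time transformed symplectic Euler method of [1, eq. (36)]. That example is therefore optimal among one-stage methods. It extends to all orders when the kick and the drift are given separate time transformations.

## 4 Illustration: order three with one force evaluation per step

Take $s=1$ and $r=3$. The Radau nodes are $0$ and $\lambda=2/3$. For a constant function $u=z$, equation (16) gives
$$A_{2/3}(z)=\frac1z\log\frac{1+z/3}{1-2z/3}=1+\frac z6+\frac{z^2}9+\mathcal O(z^3).$$
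Similarly, $A_0(-a)=-a^{-1}\log(1-a)$ and $A_1(-a)=a^{-1}\log(1+a)$. The terms of $\kappa_\nu$ linear in $b$ follow from (17). Since $b=\mathcal O(h^2)$, the monomials $ab$ and $b^2$ may be dropped without affecting the proof of Theorem 3.6. With $g=\nabla V(q)$ and $G=\nabla V(Q)$, the method becomes
$$\begin{aligned}
P&=p-\tfrac23h\big(1+\tfrac12a+\tfrac13a^2-\tfrac13b\big)g,&a&=\tfrac23h\tilde\beta\,p\cdot g,\quad b=\tfrac49h^2\tilde\beta|g|^2,\\
Q&=q+h\big(1+\tfrac16z+\tfrac19z^2\big)P,&z&=h\tilde\beta\,P\cdot g,\\
\widehat P&=P-\tfrac13h\big(1-\tfrac12\hat a+\tfrac13\hat a^2+\tfrac16\hat b\big)G,\qquad&\hat a&=\tfrac13h\tilde\beta\,P\cdot G,\quad\hat b=\tfrac19h^2\tilde\beta|G|^2.
\end{aligned}$$
Its cost is that of the velocity Verlet method plus a few scalar products.

The compensation in the drift can be checked by hand. Let $\tilde\beta=\beta$, and write $z,z',z''$ for the value and the first two derivatives at $0$ of $u(t)=h\beta P\cdot\nabla V(q+thP)$. With $P$ held fixed, and up to $\mathcal O(h^4)$,
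$$\begin{aligned}
\log\det(\partial Q/\partial q)&=\tfrac16z'+\tfrac29zz',\\
-\beta\big(V(Q)-V(q)\big)&=-z-\tfrac16z^2-\tfrac19z^3-\tfrac12z'-\tfrac16zz'-\tfrac16z'',\\
\log\big(1+\tfrac13\zeta(Q,P)\big)&=\tfrac13z-\tfrac1{18}z^2+\tfrac1{81}z^3+\tfrac13z'-\tfrac1{18}zz'+\tfrac16z''.
\end{aligned}$$
In the sum, all terms containing second or third derivatives of $V$ cancel. What remains is
$$-\tfrac23z-\tfrac29z^2-\tfrac8{81}z^3=\log\big(1-\tfrac23z\big)+\mathcal O(h^4),$$
in agreement with the identity for $S_2$.

## 5 Conclusion

We have determined how far the order conditions of [1] can be exploited by smooth deterministic integrators that use only force values. With $s$ stages, the optimal order for the phase space invariant measure is $2s$, and implicitness brings no gain. For explicit FSAL methods with $s$ new evaluations per step it is $2s+1$, and this last order is available only when errors in energy and volume compensate each other. The analysis is asymptotic; we have not studied the efficiency of the methods at practical stepsizes or in high dimension.

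## References

[1] A. Abdulle, G. Vilmart, and K. C. Zygalakis. Long time accuracy of Lie-Trotter splitting methods for Langevin dynamics. *SIAM J. Numer. Anal.*, 53(1):1–16, 2015.

[2] N. Bou-Rabee and T. S. Kleppe. Randomized Runge-Kutta-Nyström methods for unadjusted Hamiltonian and kinetic Langevin Monte Carlo. arXiv:2310.07399.

[3] N. Bou-Rabee and H. Owhadi. Long-run accuracy of variational integrators in the stochastic context. *SIAM J. Numer. Anal.*, 48(1):278–297, 2010.

[4] N. Bou-Rabee and E. Vanden-Eijnden. Pathwise accuracy and ergodicity of Metropolized integrators for SDEs. *Comm. Pure Appl. Math.*, 63(5):655–696, 2010.

[5] R. P. Brent. Some high-order zero-finding methods using almost orthogonal polynomials. *J. Austral. Math. Soc. Ser. B*, 19:1–29, 1975.

[6] Y. Cao, J. Lu, and L. Wang. Complexity of randomized algorithms for underdamped Langevin dynamics. arXiv:2003.09906.

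[7] A. Durmus, A. Enfroy, É. Moulines, and G. Stoltz. Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

[8] E. Hairer, S. P. Nørsett, and G. Wanner. *Solving Ordinary Differential Equations I. Nonstiff Problems.* Springer, second edition, 1993.

[9] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

[10] B. Leimkuhler, C. Matthews, and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. arXiv:1308.5814.

[11] B. McKeon and A. F. Hegarty. Energy- and volume-preserving integrators for Hamiltonian systems. arXiv:2612.29137.

[12] G. R. W. Quispel. Volume-preserving integrators. *Phys. Lett. A*, 206:26–30, 1995.

[13] M. Scott, D. O'Kane, A. Jelinčič, and J. Foster. Underdamped Langevin MCMC with third order convergence. arXiv:2508.16485.

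[14] Z. Shang. Construction of volume-preserving difference schemes for source-free systems via generating functions. *J. Comput. Math.*, 12:265–272, 1994.

[15] P. F. Tupper. A non-existence result for Hamiltonian integrators. arXiv:math/0607641.

[16] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. arXiv:1411.3134.
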